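# A Short Proof of Rissanen's Theorem on the Algorithm Context

Claude

*Autonomous unpublished manuscript*

*Abstract*—A short, self-contained proof is given of Rissanen's 1983 theorem on the algorithm Context. It covers every binary finitely generated stationary ergodic source and every sorting of the past, with the original counts and thresholds. As in Rissanen's own proof, the selected context is the successor of the deepest node that passes his test. Almost surely, the per symbol code length tends to the entropy, and the selected context eventually carries the true conditional probability. The context eventually has full length under a nondegeneracy condition that the original proof uses, and this condition is shown to be necessary. The proof rests on one supermartingale, which controls all the nodes of a given depth together.

## I. INTRODUCTION

Rissanen [9] introduced the algorithm Context together with a theorem making two assertions: the contexts it selects are correct with probability tending to one, and the code length per symbol tends to the entropy. The difficult part is to show that contexts which are too long get rejected. For this he replaces the distribution of the test statistic by its $\chi^2$ limit. The replacement is made far out in the tail, at nodes that depend on the data and whose depth grows with the length $t$ of the string, where the central limit theorem does not justify it. Galves and Löcherbach [3] summarize that argument. Duarte, Galves, and Garcia [2] pursue it for a variant of the rule, using an asymptotic expansion of the distribution of the likelihood ratio.

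Consistency was proved for other variants by Weinberger, Rissanen, and Feder [11], by Bühlmann and Wyner [1], and by Garivier and Leonardi [4]. The last proof is the most direct one known to us. It derives a self-normalized deviation inequality for each node, by slicing the range of the node's count, and sums over about $t^2$ nodes. The sum requires a threshold that is a large multiple of $\log t$, and the bound is vacuous at Rissanen's threshold. Closest in spirit to our argument is that of Peres and Shields [7], who apply Azuma's inequality to centered counts. They too sum over the nodes, for a different estimator that searches to depth $\log\log t$.

The sum over the nodes can be avoided. Each new symbol affects only one node of each depth, and for that reason Azuma's bound for a single node also holds for the maximum over all nodes of that depth. The centered counts are then uniformly $O(\sqrt{t\log\log t})$. Rissanen's rule tests only nodes with counts of order at least $t/\sqrt{\log t}$, so a superfluous split gains at most $O(\sqrt{\log t}\,\log\log t)$ bits, whereas it is charged $\log t$. No normal approximation, self-normalization, mixing estimate, or positivity of the transition probabilities is needed.

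Section II recalls the algorithm, Section III proves the bound, and Section IV gives the selection rule. The theorem is stated in Section V and proved in the Appendix. The printed statement in [9] needs two clarifications, both taken from its own proof. One concerns which node is selected, and the other is the nondegeneracy condition. Section VI shows that the statement is false without either of them.

## II. A REINTERPRETATION OF THE ALGORITHM CONTEXT

Let $x(1)x(2)\cdots$ be a binary string. A *sorting* is a permutation $k\mapsto t_k$ of the positive integers. The sorted past at time $t$ is
$$\sigma_t=x(t-t_1)\,x(t-t_2)\cdots,$$
where $x(i)=0$ for $i\le0$. A *node* is a finite binary string $w$. Its depth is its length $|w|$, and the empty string is the root. We say that $w$ *occurs at time $t$* if it is a prefix of $\sigma_t$. Exactly one node of each depth occurs at time $t$, and it is determined by $x(1)\cdots x(t-1)$.

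The algorithm keeps counts $c(0,w)$ and $c(1,w)$, with sum $c(w)$. Initially both are 1 at the root and 0 elsewhere. On reading $u=x(t)$, it follows $\sigma_t$ from the root to the first node $v$ with $c(u,v)=1$. It then adds one to $c(u,\cdot)$ at each node of this path, including $v$, and at $v0$ and $v1$. The nodes with $c(w)>0$ after this update form the tree $T(t)$.

By induction, for each $u$ the nodes with $c(u,w)>0$ form a complete binary tree $T_u$, and $c(u,w)$ is the number of its leaves that have the prefix $w$. Reading $u$ just splits the leaf of $T_u$ that lies on $\sigma_t$. Hence
$$c(u,z)=c(u,z0)+c(u,z1),\quad\text{unless these three counts are }1,0,0. \tag{1}$$

Let $N(u,w)$ be the number of times $i$ so far at which $w$ occurred and $x(i)=u$. While $w\notin T_u$, each such time extends $T_u$ one level toward $w$. After at most $|w|$ of them, $w$ has entered $T_u$ with count 1, and from then on $c(u,w)$ and $N(u,w)$ increase together. Thus
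$$|c(u,w)-N(u,w)|\le |w|+1. \tag{2}$$

## III. A BOUND FOR ALL CONTEXTS AT ONCE

Now let the string be random, and write $E_{t-1}$ for the expectation given $x(1)\cdots x(t-1)$. Logarithms written $\log$ are to the base 2.

*Lemma:* Let $\xi_t$ be a function of $x(1)\cdots x(t)$ with $|\xi_t|\le1$ and $E_{t-1}\xi_t=0$. Let $S_t(w)$ be the sum of the $\xi_i$ over the times $i\le t$ at which $w$ occurs. Then for every $b>0$, almost surely,
$$\max_{|w|\le b\log t}|S_t(w)|=O\big(\sqrt{t\log\log t}\big).$$

*Proof:* Fix a depth $k$ and a number $\theta>0$, and put
$$F_t=1+\sum_{|w|=k}\big(\cosh\theta S_t(w)-1\big).$$
Then $F_0=1$, and $F_t\ge\cosh\theta S_t(w)$ for each $w$ of depth $k$. For $|\xi|\le1$,
$$\cosh\theta(S+\xi)\le\cosh\theta\,\cosh\theta S+\xi\sinh\theta\,\sinh\theta S,$$
because the left side is convex in $\xi$ and equality holds at $\xi=\pm1$. At time $t$ the only term of $F$ that changes is that of the node $w$ which occurs. Therefore
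$$E_{t-1}F_t\le F_{t-1}+(\cosh\theta-1)\cosh\theta S_{t-1}(w)\le F_{t-1}\cosh\theta\le F_{t-1}e^{\theta^2/2}.$$

So $F_te^{-t\theta^2/2}$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, the probability that it ever reaches a level $K$ is at most $1/K$. Taking $\theta=a/r$ and $K=\frac12e^{\theta a-r\theta^2/2}$ gives, for $a>0$ and $r\ge1$,
$$\Pr\Big\{\max_{t\le r}\,\max_{|w|=k}|S_t(w)|\ge a\Big\}\le2e^{-a^2/2r}. \tag{3}$$

For $r=2^j$ and $a=\sqrt{6r\ln j}$ the right side is $2j^{-3}$, whose sum over $j\ge2$ and $0\le k\le bj$ is finite. By the Borel–Cantelli lemma, almost surely only finitely many of these events happen. Given $t$, choose $j$ with $2^{j-1}<t\le2^j$. Q.E.D.

Inequality (3) is not new. It is a special case of Pinelis' inequality for martingales in a Hilbert space [8], whose proof also uses the hyperbolic cosine; see also Kallenberg and Sztencel [6]. The short derivation above is possible because only one coordinate moves at a time. The passage through the times $2^j$ is the usual one for laws of the iterated logarithm, and is used for order estimation by van Handel [10].

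## IV. UNIVERSAL MODEL

At time $t$ all counts are taken from $T(t-1)$, whose root has the count $t+1$. Following [9], put $P(u/w)=c(u,w)/c(w)$ when both counts at $w$ are positive. If one of them is zero, its symbol receives the probability $1/(c(w)+1)$, and the other symbol receives the rest. With $h$ the binary entropy function, define
$$\ell(w)=c(w)\,h\big(P(1/w)\big),\qquad \Delta(t,z)=\frac{\ell(z)-\ell(z0)-\ell(z1)}{t+1}. \tag{4}$$
This is the gain (10) of [9].

Fix $\alpha,\beta>0$. An internal node $z$ of $T(t-1)$ *passes* at time $t$ if
$$\Delta(t,z)>(\log t)/t \tag{5}$$
and
$$|z|\le\beta\log t,\qquad \min\{c(z0),c(z1)\}\ge2\alpha t/\sqrt{\log t}. \tag{6}$$

The context $z^*(t)$ is the successor on $\sigma_t$ of the deepest passing node on $\sigma_t$. If no node on $\sigma_t$ passes, it is the root. Rule (11) of [9] as printed names the passing node itself. However, the Appendix of [9] takes the successor, and so does [3, eq. (3.8)].

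The ideal code length of $s^t=x(1)\cdots x(t)$ is
$$-\log P(s^t)=-\sum_{i=1}^t\log P\big(x(i)/z^*(i)\big), \tag{7}$$
in which every term is finite.

## V. MAIN THEOREM

A stationary ergodic binary source is *finitely generated*, with indices $i_1<\cdots<i_n$, if for $t>i_n$ the conditional distribution of $x(t)$ given the past is a fixed function of $x(t-i_1)\cdots x(t-i_n)$. Conditional probabilities 0 and 1 are allowed. The entropy of the source is
$$H^0=H\big(x(t)\mid x(t-i_1),\dots,x(t-i_n)\big).$$

Given a sorting, let $m$ be the least integer for which $t_1,\dots,t_m$ include all the indices, and let $L=\max\{t_1,\dots,t_m\}$. For an independent source there are no indices, and $m=L=0$. Let $Z_\sigma$ be the set of nodes of depth $m$, and let $z^0(t)$ be the one that occurs at time $t$.

For $|w|\le m$, let $P^0(w)$ be the probability that $w$ occurs at a given time $t>L$. If it is positive, let $p(w)$ be the conditional probability that $x(t)=1$ given this occurrence. Every other node, whether of probability zero or deeper than $m$, inherits the value of $p$ from its parent. Thus $p$ takes finitely many values, and
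$$E_{t-1}\,x(t)=p\big(z^0(t)\big),\qquad t>L. \tag{8}$$

Call $z$ *informative* if $p(z0)\ne p(z1)$. In that case $|z|<m$, both successors have positive probability, and $p(z)$ is the corresponding weighted mean of $p(z0)$ and $p(z1)$. At every other node,
$$p(z0)=p(z1)=p(z). \tag{9}$$

The nondegeneracy condition, which is empty when $m=0$, is
$$\text{every node of depth }m-1\text{ and of positive probability is informative.} \tag{10}$$
The Appendix of [9] uses this property, regarding it as a consequence of the minimality of the index set.

*Theorem 1:* Let the string come from a finitely generated stationary ergodic binary source. Let the contexts be selected as in Section IV, with any sorting and any $\alpha,\beta>0$. Then the following hold almost surely.

a) For all large $t$, the context $z^*(t)$ is a prefix of $z^0(t)$, and $p(z^*(t))=p(z^0(t))$.

b) $-(1/t)\log P(s^t)\to H^0$ as $t\to\infty$.

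c) If (10) holds, then $z^*(t)\in Z_\sigma$ for all large $t$.

In particular, under (10),
$$\Pr\{z^*(t)\in Z_\sigma\}\to1. \tag{11}$$

Assertions (11) and b) are (16) and (17) of [9], and c) strengthens the former to an almost sure statement. The proof occupies the Appendix. The identity sorting gives the following special case.

*Corollary:* For a stationary ergodic binary Markov source of unknown order $n$ and the identity sorting, b) holds. Under (10), almost surely $z^*(t)$ is the state $x(t-1)\cdots x(t-n)$ for all large $t$.

## VI. DISCUSSION

We show that neither clarification gives up anything true in the printed statement. Nothing in this section is used to prove Theorem 1.

By Step 2 of the Appendix, eventually no node of depth $m$ or more passes. If the passing node itself were selected, (11) would therefore fail for every source with $m\ge1$. For a first-order chain the root would be selected, and b) would fail as well.

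The necessity of (10) follows from an exact description of the limit.

*Proposition:* For any source, sorting, and $\alpha,\beta$ as in Theorem 1, almost surely the passing nodes are exactly the informative ones for all large $t$. Consequently, (11) holds if and only if (10) does.

*Proof:* By Steps 1 and 2 of the Appendix, it remains to reject the finitely many nodes $z$ with $|z|<m$ that satisfy (9). The two cases of Step 2 apply to them unchanged once (A1) is known for each fixed $w$ with $|w|\le m$. For this we use the classical martingale decomposition of Gordin and Lifšic [5].

The blocks $Y_i=x(i-L)\cdots x(i)$, $i>L$, form a stationary finite Markov chain. By ergodicity it is irreducible on its states of positive probability. If $Q$ is its transition matrix, the kernel of $I-Q$ consists of the constants. By a dimension count, the range of $I-Q$ then consists of all functions of mean zero. One such function is
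$$g(Y_i)=\big(x(i)-p(w)\big)\,\mathbf 1\{w\text{ occurs at time }i\}.$$
Writing $g=f-Qf$, we get
$$\sum_{i=L+1}^{t}g(Y_i)=\sum_{i=L+2}^{t}\big(f(Y_i)-Qf(Y_{i-1})\big)+O(1).$$
The summands on the right are bounded and have conditional mean zero. The Lemma, applied at the root after rescaling, together with (2), gives (A1). This proves the first assertion.

For $m\ge1$ it follows that $\Pr\{z^*(t)\in Z_\sigma\}$ tends to the total probability of the informative nodes of depth $m-1$. This total is 1 exactly when (10) holds. For $m=0$ both (10) and (11) hold. Q.E.D.

Minimality of the index set does not imply (10). Take the identity sorting and the second-order chain with
$$p(00)=p(01)=\tfrac12,\qquad p(10)=\tfrac14,\qquad p(11)=\tfrac34.$$
Both indices 1 and 2 are needed. The four states are equally likely, so $p(0)=p(1)=\frac12$, and the only informative node is 1. The probability in (11) therefore tends to $\frac12$. After a symbol 0 the rule eventually selects the root, which predicts just as well, in agreement with a) and b).

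Finally, the proof leaves room in the threshold. It is unchanged if $\log t$ in (5) is replaced by any $\delta(t)=o(t)$ with $\delta(t)/(\sqrt{\log t}\,\log\log t)\to\infty$. This includes every positive multiple of $\log t$, and in particular the cost $(\log t)/2t$ suggested in [9, Section IV].

## APPENDIX

*Proof of Theorem 1:* All statements below hold almost surely. The constants in $O(\cdot)$ may depend on the sample, but not on $t$ or on the node.

*Step 1: Eventually every informative node passes.* Let $|w|\le m$ and $P^0(w)>0$. The ergodic theorem and (2) give
$$c(w)/t\to P^0(w),\qquad P(1/w)\to p(w).$$
So each of the finitely many informative nodes $z$ eventually satisfies (6). It eventually satisfies (5) too, since by the strict concavity of $h$,
$$\Delta(t,z)\to P^0(z)h(p(z))-\sum_{y=0,1}P^0(zy)h(p(zy))>0.$$
This step is Rissanen's, as is the idea of the quadratic expansion in the next one.

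*Step 2: Eventually no node of depth $m$ or more passes.* Put $\xi_i=x(i)-p(z^0(i))$ for $i>L$, and $\xi_i=0$ otherwise. By (8) the Lemma applies. If a node $w$ with $|w|\ge m$ occurs at time $i$, then $p(w)=p(z^0(i))$. By (2), the centered count
$$D(w)=c(1,w)-p(w)c(w)$$
therefore differs from $S_{t-1}(w)$ by at most $|w|+1+L$. The Lemma with $b=\beta+1$ gives
$$D(w)=O\big(\sqrt{t\log\log t}\big) \tag{A1}$$
uniformly for $m\le|w|\le\beta\log t+1$.

Let $z$ satisfy (6), with $|z|\ge m$, and let $w$ range over $z,z0,z1$. By (9) these three nodes have a common value $p$, and
$$2\alpha t/\sqrt{\log t}\le c(w)\le t+1. \tag{A2}$$

Suppose first that $0<p<1$. By (A1) and (A2), $D(w)/c(w)\to0$ uniformly. Since $p$ has finitely many possible values, for large $t$ all six counts $c(u,w)$ are positive, and Taylor's formula gives
$$\ell(w)=c(w)\,h\!\left(p+\frac{D(w)}{c(w)}\right)=c(w)h(p)+D(w)h'(p)+O\!\left(\frac{D(w)^2}{c(w)}\right).$$
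By (1), the first two terms cancel in $\ell(z)-\ell(z0)-\ell(z1)$. Then (A1) and (A2) yield
$$\ell(z)-\ell(z0)-\ell(z1)\le O\big(\sqrt{\log t}\,\log\log t\big). \tag{A3}$$

Suppose next that $p$ is 0 or 1. Then one symbol $u$ never appears at $z$ after time $L$. A count starts at 1 and grows only with such appearances, so $\nu(w)=\max\{c(u,w),1\}$ is at most $L+1$. For large $t$, the estimate $P(u/w)$ is $\nu(w)/c(w)$ or $\nu(w)/(c(w)+1)$. Hence, by (A2),
$$\ell(w)=\nu(w)\log c(w)+O(1)=\nu(w)\log t+O(\log\log t).$$
By (1), $\nu(z)\le\nu(z0)+\nu(z1)$, and (A3) holds again.

The right side of (A3) is $o(\log t)$. So for large $t$, (5) fails for all these $z$ at once.

*Step 3: Conclusion.* Let $t$ be large. By Step 2, $z^*(t)$ is a prefix of $z^0(t)$. No node on $\sigma_t$ from $z^*(t)$ onward passes, so by Step 1 none of them is informative. By (9), $p(z^*(t))=p(z^0(t))$, which proves a).

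For $t>L$, all prefixes of $z^0(t)$ have positive probability. If $m\ge1$ and (10) holds, the parent of $z^0(t)$ is thus informative, and it passes for large $t$. This proves c), the case $m=0$ being contained in a).

For $t>L$, let $\pi_t$ be the source's conditional probability of the observed symbol $x(t)$. By (8) it is $p(z^0(t))$ or $1-p(z^0(t))$, and it stays in a finite set of positive numbers. By a), $z^*(t)$ eventually stays in the finite set of nodes treated in Step 1, and so $P(x(t)/z^*(t))-\pi_t\to0$. It follows that
$$\log P\big(x(t)/z^*(t)\big)-\log\pi_t\to0.$$
By the ergodic theorem, the averages of $-\log\pi_t$ tend to $H^0$. With (7) this proves b). Q.E.D.
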